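\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Teps}{\mathcal{T}_{\eps}}

\title{\bfseries\normalsize A SHORT PROOF OF CONSISTENCY FOR CONSTRAINED MAXIMUM LIKELIHOOD ESTIMATION OF ELLIPTICAL MIXTURES UNDER GENERAL SAMPLING DISTRIBUTIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A theorem of Coretto and Hennig states that the eigenratio-constrained maximum likelihood estimator for a mixture of elliptically symmetric distributions converges to its population version, whether or not the data come from such a mixture. A short proof is given. Existence of the population version and consistency both follow from one deterministic compactness lemma, which is proved by two applications of Fatou's lemma. No uniform law of large numbers is used. The proof needs fewer assumptions, yields almost sure convergence, and determines when the estimator exists in large samples. It also corrects the accompanying existence theorem, which fails for some Student-$t$ models.
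\end{abstract}

\section{Introduction}\label{sec:intro}

Model-based clustering fits a finite mixture to the data and reads the fitted components as clusters. The distribution $P$ that generated the data will rarely be a mixture of the assumed kind. It therefore matters whether the fit settles down, as the sample grows, for a general $P$. For a maximum likelihood estimator (MLE), the natural limit is the set of parameters that maximise the expected log-likelihood under $P$.

The likelihood of a location-scale mixture is unbounded \cite{kw56}. A common remedy is to bound the ratios between the eigenvalues of the component scatter matrices, which leaves the parameter space non-compact. Hathaway \cite{hathaway85} proved consistency under such a constraint for correctly specified univariate Gaussian mixtures. For general $P$, results in the spirit of Pollard's theorem on $K$-means \cite{pollard81} were obtained for Gaussian components in \cite{ggmm15,ch17}. Coretto and Hennig \cite[Theorem~3]{ch25} extended them to elliptically symmetric distributions (ESDs), and their theorem is the subject of this paper. Their further results, on the form of the limit when $P$ has well separated parts, are not treated here.

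We know of no proof of this theorem other than the one in \cite{ch25}, which follows the plan of the Gaussian case. It confines first the eigenvalues and then the centres to compact sets under $P$. It repeats both steps for the empirical distribution, using Vapnik--Chervonenkis classes. It then applies the uniform law of large numbers of \cite{jennrich69} and an argmax argument. A second route is available for correctly specified mixtures with a common scale \cite{chen17,lllp}. There the scale is bounded through a uniform count of the observations near the centres, and the covering argument of \cite{wald49,kw56} is run on a compactified parameter space.

This paper makes two contributions.
\begin{enumerate}[label=(\textit{\roman*})]
\item The theorem is derived from one deterministic statement about sequences of parameters, Lemma~\ref{lem:compact}, which serves for population and sample alike. The main simplification concerns collapsing scatter matrices. After the log-density is divided by $\log(1/\lmax)$ it is bounded above, so Fatou's lemma rules out the collapse, just as it rules out escaping centres. No Vapnik--Chervonenkis classes, uniform convergence, integrable envelopes or coverings are needed, and the convergence obtained is almost sure.
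\item The estimator is shown to exist in large samples exactly when one inequality holds between the tail index of the ESD and the mass of the $K$ heaviest atoms of $P$. A theorem about sequences of MLEs may therefore use this inequality without assuming it. The inequality does not follow from the assumptions listed in \cite{ch25}, and without it the existence theorem \cite[Theorem~2]{ch25} can fail.
\end{enumerate}

The ingredients have a history. That one-sided bounds suffice for consistency goes back to Wald \cite{wald49}, and letting mixing mass escape to infinity goes back to \cite{kw56}. The comparison of $K$ with $K-1$ components is used in \cite{pollard81,ch17,ch25}. Deducing consistency from a deterministic result on convergent sequences of distributions is an established method for $K$-means \cite{cm88,jaffe22}; in \cite{cm88} it is combined, as here, with Skorokhod's representation. Fatou's lemma for varying measures is found in \cite{serfozo82,fkz14}. For a single component, conditions that balance atoms against tails are due to Kent and Tyler \cite{kt91}; see also \cite{dudley06}.

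Section~\ref{sec:model} sets up the model and the estimator. Section~\ref{sec:finite} derives the inequality from the existence of the estimator. Section~\ref{sec:asymptotic} proves existence of the population version and consistency, and Section~\ref{sec:conclusion} closes with a brief discussion.

\section{Mixtures of elliptically symmetric distributions}\label{sec:model}

\subsection{Model and constraint}

Let $g:[0,\infty)\to[0,\infty)$ be non-increasing, with $\int_{\R^p}g(\|x\|^2)\,dx=1$. Then $g(0)>0$, and $g(t)\to0$ as $t\to\infty$. The ESD and mixture densities are
\[
f(x;\mu,\Sigma)=\det(\Sigma)^{-1/2}g\big((x-\mu)^{\mathsf T}\Sigma^{-1}(x-\mu)\big),
\qquad
\psi(x;\theta)=\sum_{k=1}^K\pi_kf(x;\mu_k,\Sigma_k).
\]
The vector $\theta$ collects weights $\pi_k\ge0$ with sum one, centres $\mu_k\in\R^p$ and positive definite matrices $\Sigma_k$. Distances between parameters are Euclidean.

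The proofs in \cite{ch25} use continuity of the log-likelihood. We allow $g$ to have jumps and take its left-continuous version, so that $g$ and $\psi$ are upper semicontinuous. This choice does not change the distributions in the model. Appendix~\ref{sec:versions} deals with other versions.

Write $\lmin(\theta)$ and $\lmax(\theta)$ for the smallest and largest of all eigenvalues of $\Sigma_1,\dots,\Sigma_K$. For a fixed $\gamma\ge1$, the parameter space is
\[
\Theta_K=\{\theta:\ \lmax(\theta)\le\gamma\,\lmin(\theta)\}.
\]
Let $\theta\in\Theta_K$, $s=\lmax(\theta)$ and $d(x;\theta)=\min_k\|x-\mu_k\|$. All eigenvalues lie in $[s/\gamma,s]$ and $g$ is non-increasing, which gives the usual bound
\begin{equation}\label{eq:bound}
\log\psi(x;\theta)\ \le\ \frac p2\log\frac\gamma s+\log g\Big(\frac{d(x;\theta)^2}{s}\Big)\ \le\ \frac p2\log\frac\gamma s+\log g(0).
\end{equation}

\subsection{The estimator and its population version}

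For a distribution $Q$ on $\R^p$ put
\[
L(\theta,Q)=\int\log\psi(x;\theta)\,dQ(x),\qquad L_K(Q)=\sup_{\theta\in\Theta_K}L(\theta,Q),\qquad L_0(Q)=-\infty.
\]
By \eqref{eq:bound}, $L(\theta,Q)$ is well defined in $[-\infty,\infty)$. A component can be repeated with weight zero, so $L_K(Q)$ is non-decreasing in $K$.

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$, let $P_n$ be the empirical distribution of the first $n$ of them, and let $\ell_n(\theta)=L(\theta,P_n)$. A \emph{sequence of MLEs} is a sequence of random vectors $\hat\theta_n$ that maximise $\ell_n$ over $\Theta_K$. We require this only on events $E_n$ with $\Pr[E_n]\to1$.

The population version, or ML functional, and its $\eps$-neighbourhood are
\begin{align*}
S&=\{\theta\in\Theta_K:\ L(\theta,P)=L_K(P)\},\\
\Teps&=\{\theta\in\Theta_K:\ \|\theta-\theta^\star\|<\eps\text{ for some }\theta^\star\in S\}.
\end{align*}
The neighbourhood is printed in \cite{ch25} with ``for all'' in place of ``for some''. This is a misprint, since label switching would then make it empty for small $\eps$.

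\section{A necessary condition for finite sample existence}\label{sec:finite}

Define the tail index of $g$ and the mass that $K$ points cannot cover:
\[
a=\liminf_{t\to\infty}\frac{-\log g(t)}{\log t}\in[0,\infty],
\qquad
w=\min\{P(A^c):\ A\subset\R^p,\ |A|\le K\}.
\]
The minimum is attained by the $K$ heaviest atoms of $P$, or by all atoms if there are fewer.

\begin{assumption}\label{asm:mass}
$P$ is not concentrated on $K$ points; that is, $w>0$.
\end{assumption}

Shrinking all scatter matrices by a large factor $t$ gains $\frac p2\log t$ in log-density everywhere, and loses about $a\log t$ away from the centres. This suggests the condition
\begin{equation}\label{eq:T}
a\,w>p/2. \tag{T}
\end{equation}

\begin{lemma}\label{lem:necessary}
Under Assumption~\ref{asm:mass}, if a sequence of MLEs exists, then \eqref{eq:T} holds.
\end{lemma}

\begin{proof}
Suppose that $aw\le p/2$. Then $a<\infty$, so $g>0$ everywhere. Consider a sample for which some set $A$ with $1\le|A|\le K$ has $v:=P_n(A^c)<w$, and hence $av<p/2$. Let $R$ exceed the distance of every observation from $A$. Let $\theta_t\in\Theta_K$ have equal weights, the set of centres $A$, and all scatter matrices equal to $(R^2/t)I_p$. Keeping only the nearest component for each observation gives
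\begin{equation}\label{eq:lower}
\ell_n(\theta_t)\ \ge\ \frac p2\log\frac t{R^2}-\log K+(1-v)\log g(0)+v\log g(t).
\end{equation}
Thus $\limsup_{t\to\infty}\ell_n(\theta_t)/\log t\ge p/2-av>0$, and $\ell_n$ has no maximiser.

If $w=1$, this applies to every sample, with $A=\{X_1\}$. If $0<w<1$, fix $A$ attaining $w$; then $\Pr[P_n(A^c)<w]\to1/2$ by the central limit theorem. Both cases contradict $\Pr[E_n]\to1$.
\end{proof}

\begin{remark}[Specific models]
For the Gaussian family $a=\infty$, and \eqref{eq:T} is just Assumption~\ref{asm:mass}. For the Student-$t$ family with $\nu$ degrees of freedom $a=(\nu+p)/2$, and \eqref{eq:T} says that no $K$ points carry mass $\nu/(\nu+p)$ or more. For $K=1$ this is the bound on point masses in \cite{kt91,dudley06}.
\end{remark}

\section{Existence and consistency for general $P$}\label{sec:asymptotic}

One further assumption is needed. It says that the $K$th component improves the fit.

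\begin{assumption}\label{asm:gap}
$L_{K-1}(P)<L_K(P)$.
\end{assumption}

Assumptions~\ref{asm:mass} and~\ref{asm:gap} are Assumptions~2 and~5 of \cite{ch25}. That paper also assumes that $\int\log g(\|x\|^2)\,dP>-\infty$ (its Assumption~3) and that $g(\beta/y)=o(y)$ as $y\searrow0$ for each $\beta>0$ (its Assumption~4). The first of these guarantees Assumption~\ref{asm:gap} when $K=1$. Apart from that, neither is used here.

We start with a known form of Fatou's lemma \cite[Theorem~1.1]{fkz14}. It gives the compactness lemma, from which both theorems follow.

\begin{lemma}\label{lem:fatou}
Let $Q_m\to P$ weakly. Let $h_m,h:\R^p\to[-\infty,C]$ be Borel functions, with $C<\infty$, such that $\limsup_m h_m(x_m)\le h(x)$ whenever $x_m\to x$. Then
\[
\limsup_m\int h_m\,dQ_m\le\int h\,dP.
\]
\end{lemma}

\begin{proof}
By Skorokhod's representation \cite[Theorem~11.7.2]{dudley02} there are random vectors $Y_m\sim Q_m$ and $Y\sim P$ with $Y_m\to Y$ almost surely. Apply the ordinary Fatou lemma to $C-h_m(Y_m)\ge0$.
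\end{proof}

\begin{lemma}\label{lem:compact}
Assume \eqref{eq:T}. Let $Q_m\to P$ weakly, and let $\theta_m\in\Theta_K$ satisfy
\[
c:=\liminf_m L(\theta_m,Q_m)>L_{K-1}(P).
\]
Then a subsequence of $(\theta_m)$ converges to some $\theta\in\Theta_K$ with $L(\theta,P)\ge c$.
\end{lemma}

\begin{proof}
Put $s_m=\lmax(\theta_m)$. Pass to a subsequence along which $s_m\to s\in[0,\infty]$, the weights $\pi_{mk}$ converge to limits $\pi_k$, and, for some $J\subseteq\{1,\dots,K\}$,
\[
\mu_{mk}\to\mu_k\in\R^p\quad(k\in J),\qquad\|\mu_{mk}\|\to\infty\quad(k\notin J).
\]
Since $c>-\infty$, the bound \eqref{eq:bound} shows that $s<\infty$.

\smallskip\noindent
\emph{Step (a): the scale does not collapse.} Suppose that $s=0$. Let $A=\{\mu_k:k\in J\}$ and, for $m$ so large that $s_m<1$, let
\[
h_m(x)=\frac{\log\psi(x;\theta_m)}{\log(1/s_m)}.
\]
By \eqref{eq:bound}, $\sup_xh_m(x)\le p/2+o(1)$. If $x_m\to x\notin A$, then $d(x_m;\theta_m)^2\ge\delta$ for some $\delta>0$ and all large $m$. Since $\log(\delta/s_m)/\log(1/s_m)\to1$, the bound \eqref{eq:bound} then gives
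\[
\limsup_m h_m(x_m)\ \le\ \frac p2+\limsup_m\frac{\log g(\delta/s_m)}{\log(1/s_m)}\ \le\ \frac p2-a.
\]
Apply Lemma~\ref{lem:fatou} with $h=p/2$ on $A$ and $h=p/2-a$ off $A$. As $P(A^c)\ge w$,
\[
\limsup_m\frac{L(\theta_m,Q_m)}{\log(1/s_m)}\ \le\ \frac p2-aw\ <\ 0.
\]
Hence $L(\theta_m,Q_m)\to-\infty$, which contradicts $c>-\infty$.

\smallskip\noindent
\emph{Step (b): no centre escapes.} Now $0<s<\infty$. Along a further subsequence $\Sigma_{mk}\to\Sigma_k$ for every $k$, and the limits have eigenvalues in $[s/\gamma,s]$. If $x_m\to x$, then
\[
\limsup_m\psi(x_m;\theta_m)\ \le\ \psi_J(x):=\sum_{k\in J}\pi_kf(x;\mu_k,\Sigma_k),
\]
because $g$ is upper semicontinuous and vanishes at infinity. By \eqref{eq:bound} the functions $\log\psi(\cdot\,;\theta_m)$ have a common upper bound, so Lemma~\ref{lem:fatou} yields
\begin{equation}\label{eq:limit}
c\le\int\log\psi_J\,dP.
\end{equation}
In particular $\sum_{k\in J}\pi_k>0$. Rescaling these weights to have sum one can only increase $\psi_J$, and gives a parameter in $\Theta_{|J|}$. Therefore $L_{K-1}(P)<c\le L_{|J|}(P)$, which forces $|J|=K$. So the subsequence converges to some $\theta\in\Theta_K$, and \eqref{eq:limit} reads $c\le L(\theta,P)$.
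\end{proof}

\begin{theorem}[Existence of the population version]\label{thm:existence}
Under Assumption~\ref{asm:gap} and \eqref{eq:T}, $L_K(P)$ is finite, and for every $c$ with $L_{K-1}(P)<c\le L_K(P)$ the set $\{\theta\in\Theta_K:L(\theta,P)\ge c\}$ is non-empty and compact. In particular, $S$ is non-empty and compact.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:compact} with $Q_m=P$. Applied to a sequence with $L(\theta_m,P)\to L_K(P)$, it gives a $\theta$ with $-\infty<L_K(P)\le L(\theta,P)<\infty$. Applied to any sequence in the stated set, it gives a subsequence that converges within the set.
\end{proof}

Taking $c<L_K(P)$ shows that $L(\cdot,P)$ stays away from its maximum outside a compact set, which is the conclusion of \cite[Theorem~2]{ch25}. Part (a) of the next theorem contains \cite[Theorem~3]{ch25}. It does not have \eqref{eq:T} as a hypothesis.

\begin{theorem}[Consistency]\label{thm:consistency}
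Let Assumptions~\ref{asm:mass} and~\ref{asm:gap} hold.
\begin{enumerate}[label=\upshape(\alph*)]
\item If $(\hat\theta_n)$ is any sequence of MLEs, then $S\ne\emptyset$ and, for every $\eps>0$,
\[
\lim_{n\to\infty}\Pr[\hat\theta_n\in\Teps]=1.
\]
\item If \eqref{eq:T} holds, as it does in the situation of {\upshape(a)}, then the following is true almost surely. For every $\eps>0$ and all large $n$, the function $\ell_n$ attains its maximum on $\Theta_K$, and all its maximisers lie in $\Teps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (b). Choose $\theta^\star\in S$ by Theorem~\ref{thm:existence}. Almost surely, $\ell_n(\theta^\star)\to L_K(P)$ by the strong law of large numbers, and $P_n\to P$ weakly \cite[Theorem~11.4.1]{dudley02}. Fix a sample sequence with these two properties. For every $\eps>0$ we claim that
\begin{equation}\label{eq:claim}
\{\theta\in\Theta_K:\ \ell_n(\theta)\ge\ell_n(\theta^\star)\}\subseteq\Teps\qquad\text{for all large }n.
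\end{equation}
Otherwise there are $n_m\to\infty$ and $\theta_m\in\Theta_K\setminus\Teps$ with $\liminf_mL(\theta_m,P_{n_m})\ge L_K(P)$. By Lemma~\ref{lem:compact} with $Q_m=P_{n_m}$, a subsequence of $(\theta_m)$ converges to a point of $S$. This is impossible, because each $\theta_m$ is at distance at least $\eps$ from $S$.

By \eqref{eq:claim}, all maximisers lie in $\Teps$ for large $n$. To see that there is one, take $0<\eps<\min_{\theta\in S}\lmin(\theta)$. The closure of $\Teps$ is then a compact subset of $\Theta_K$, on which the upper semicontinuous function $\ell_n$ attains a maximum. By \eqref{eq:claim} this maximum is global for large $n$.

For (a), Lemma~\ref{lem:necessary} gives \eqref{eq:T}, so $S\neq\emptyset$ and (b) applies. By (b), almost surely only finitely many of the events $E_n\cap\{\hat\theta_n\notin\Teps\}$ occur. Their probabilities therefore tend to zero, and so does $\Pr[E_n^c]$.
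\end{proof}

\begin{remark}[Maximisers need not exist]\label{rmk:example}
Assumptions 2--5 of \cite{ch25} do not imply \eqref{eq:T}. Take $p=1$, $K=2$ and the Student-$t_3$ generator $g(t)\propto(1+t/3)^{-2}$, so that $a=2$. Let $P$ put masses $0.4$, $0.2$, $0.4$ on $-1$, $0$, $1$. Assumptions 2--4 of \cite{ch25} clearly hold. Let $\theta_t$ have equal weights, centres $\pm1$ and scatters $1/t$. As in \eqref{eq:lower}, every distribution $Q$ on $\{-1,0,1\}$ satisfies
\[
L(\theta_t,Q)\ge\big(\tfrac12-2Q(\{0\})\big)\log t-O(1)\qquad(t\to\infty).
\]
Hence $L_2(P)=\infty$, and almost surely $\ell_n$ is unbounded for all large $n$. For one component, on the other hand, $aw=1.2>1/2$, so $L_1(P)$ is finite by Theorem~\ref{thm:existence}. Thus Assumption~5 of \cite{ch25} holds as well.

So \cite[Theorem~2]{ch25} needs an additional hypothesis, and \cite[Theorem~3]{ch25} has to be read, in line with its wording, as a statement about a given sequence of maximisers. Theorem~\ref{thm:consistency}(a) covers every such sequence.
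\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{asm:mass} and~\ref{asm:gap} there are two possibilities. If $aw>p/2$, the constrained MLE almost surely exists for large $n$ and converges to the set of population maximisers. If $aw\le p/2$, it fails to exist with probability at least $1/2-o(1)$.

The proof is short because it never shows that $\ell_n$ is close to $L(\cdot,P)$ on a set of parameters. It needs a lower bound at one parameter and an upper bound along a sequence, and Fatou's lemma supplies the second. The sample enters the proof of Theorem~\ref{thm:consistency}(b) only through the two limits $P_n\to P$ and $\ell_n(\theta^\star)\to L_K(P)$. That part therefore holds for any data generating process for which these limits hold almost surely.

\appendix
\section{Other versions of the density generator}\label{sec:versions}

Suppose that $g$ is non-increasing but not left-continuous. Put $\bar g(0)=g(0)$ and $\bar g(t)=\lim_{u\nearrow t}g(u)$ for $t>0$, and mark quantities computed from $\bar g$ with a bar. The two generators differ at only countably many points. For $b>1$ we have $g(t)\le\bar g(t)\le g(t/b)$. Let $\theta^b$ be $\theta$ with all scatter matrices multiplied by $b$, which preserves the constraint. Then, for every $Q$,
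\begin{equation}\label{eq:versions}
L(\theta,Q)\le\bar L(\theta,Q)\le L(\theta^b,Q)+\tfrac p2\log b.
\end{equation}
Taking suprema and letting $b\searrow1$ gives $L_r(Q)=\bar L_r(Q)$ for all $r$. So Assumption~\ref{asm:gap} is the same for both versions, and every MLE for $g$ is an MLE for $\bar g$. Theorem~\ref{thm:consistency}(a) therefore holds for MLEs computed from $g$, with limit set $\bar S$. If $L(\cdot,P)$ is continuous, as the proof in \cite{ch25} takes it to be, then letting $b\searrow1$ in \eqref{eq:versions} gives $\bar L(\cdot,P)=L(\cdot,P)$, and so $\bar S=S$.

Without some such provision $S$ may be empty for a trivial reason. Take $p=K=1$, let $g$ equal $1/2$ on $[0,1)$ and $0$ elsewhere, and let $P$ be uniform on $\{-1,1\}$. A maximiser would be a shortest open interval that contains both points, and there is none.

\end{document}
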